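# Sharp Thresholds and the Phase Diagram of the Edge-Degeneracy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Wilburne, Petrović and Rinaldo showed that the edge-degeneracy model on $n$ nodes concentrates near an extremal statistic once its parameter has moved far enough along a ray. We determine how far is enough, in every direction. Convergence of the statistic holds exactly when the distance is of larger order than $n^2$. Exact extremality has a sharp threshold, of order $n^2\log n$ in all directions but one. In each of the four cases of their theorem we find the limiting probability throughout the critical window. For parameters of order $n^2$ we compute the normalizing constant and the graph limit, and find three phases.

## 1 Introduction

An exponential random graph model, or ERGM, describes a network through a few summary statistics, with one parameter for each. Such models are easy to specify, but large parts of their parameter space may produce only extreme graphs, such as the empty or the complete graph. This is known as *statistical degeneracy* [9]. To use an ERGM one should know which extreme graphs can occur and how large the parameters must be before they do.

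The first question is geometric. When the parameter diverges along a ray, the distribution moves to a face of the model polytope [16]. Yin, Rinaldo and Fadnavis [17] used this to describe the extremal behavior of the edge-triangle model. Kim, Wilburne, Petrović and Rinaldo [11] introduced the edge-degeneracy (ED) model, whose statistics are the number of edges and the graph degeneracy, and found its four types of extremal behavior. Their theorem chooses the size of the parameter after the number of nodes and gives no estimate for it. They leave open the behavior of the model at non-extremal parameters.

Rauh [14] later proved that the normalized degeneracy is continuous in the cut metric. Combined with the work of Chatterjee and Diaconis [5], this expresses the limiting normalizing constant as an optimization problem over graphons. As far as we know, that problem has not been solved. Graph limits also cannot detect whether a graph is exactly extremal, which is what decides the existence of the maximum likelihood estimate (MLE). That requires counting. Graphs equipped with a degeneracy ordering can be counted exactly [2, 8], and ERGMs supported on graphs of bounded degeneracy are studied in [10]. However, the number of orderings varies from graph to graph, so ordered counts do not give the probabilities we need.

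In this article we answer the second question for the ED model. Our main result, Theorem 5.1, replaces the unspecified parameter size in [11] by necessary and sufficient conditions, with limit laws in the critical windows. In the two cases where [11] obtains approximate extremality, it obtains exact extremality. It also treats the four rays omitted there. Theorem 4.2 describes the model at all non-extremal parameters.

Section 2 recalls the model. Section 3 counts graphs near the boundary of its polytope, and Section 4 derives the phase diagram. The main theorem is in Section 5, and Section 6 discusses its statistical consequences.

## 2 The edge-degeneracy model

Let $\mathcal G_n$ be the set of simple graphs on $[n]$ and let $N=\binom n2$. Write $E(G)$ for the number of edges of $G$.

**Definition 2.1.** The *$k$-core* of $G$ is its largest subgraph of minimum degree at least $k$. The *degeneracy* $D(G)$ is the largest $k$ for which this subgraph is non-empty, and we call the $D(G)$-core the *top core*. Equivalently, $D(G)\le k$ if and only if the vertices can be ordered so that each has at most $k$ earlier neighbors.

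The ED model is
$$P_{n,\theta}(G)=\exp\{\langle\theta,t(G)\rangle-\psi_n(\theta)\},\qquad t(G)=\Big(\frac{E(G)}N,\frac{D(G)}{n-1}\Big).$$
If $\theta=N(a,b)$, the probability of $G$ is proportional to the *weight* $e^{H(G)}$, where
$$H(G)=aE(G)+\tfrac12\,bnD(G).\tag{2.1}$$

We use the following facts from [11, Sections 3 and 4]. If $D(G)=k$, then
$$U_n(k):=\binom{k+1}2\le E(G)\le kn-\binom{k+1}2=:L_n(k).$$
Both bounds are attained, the first only by $K_{k+1}$ with isolated vertices. The point $t(G)$ is on the boundary of $\mathcal P_n=\operatorname{conv}t(\mathcal G_n)$ exactly when one of the bounds is an equality. These are the graphs for which the MLE does not exist [1].

The polytope $\mathcal P_n$ lies in the strictly convex set
$$\mathcal P=\{(x,y)\in[0,1]^2:\ y^2\le x\le 2y-y^2\}.$$
Its vertex set is within Hausdorff distance $O(1/n)$ of $\partial\mathcal P$. For $d\ne0$, let $\alpha(d)$ be the unique maximizer of $\langle d,\cdot\rangle$ on $\mathcal P$. The rays through $\pm(1,0)$ and $\pm(1,-2)$ cut the plane into four cones. In the table, $0<\gamma<1$.

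| Cone | Interior | $\alpha(d)$ |
|---|---|---|
| $C_\emptyset$ | $d_2<0,\ 2d_1+d_2<0$ | $(0,0)$ |
| $C_{\rm complete}$ | $d_2>0,\ 2d_1+d_2>0$ | $(1,1)$ |
| $C_L$ | positive multiples of $(1,-2(1-\gamma))$ | $(2\gamma-\gamma^2,\gamma)$ |
| $C_U$ | positive multiples of $(-1,2\gamma)$ | $(\gamma^2,\gamma)$ |

Theorem 5.1 of [11] concerns $P_{n,\beta+rd}$ for $d$ interior to a cone, $n$ large, and $r$ sufficiently large in terms of $n$. It says that, with probability close to one, $G$ is empty in the first case, $G$ is complete in the second, and $t(G)$ is close to $\alpha(d)$ in the other two.

Below, all limits are taken as $n\to\infty$, and $Z$ is a standard normal random variable.

## 3 Graphs near the boundary of the model polytope

### 3.1 The upper boundary

Let $\binom n{k+1}A_j$ be the number of graphs in $\mathcal G_n$ with degeneracy $k\geq1$ and $U_n(k)+j$ edges, so that $A_0=1$. Put $R=N-\binom{k+1}2$.

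**Proposition 3.1.** *We have $A_j\ge\binom Rj$ for $j<k$. If $\epsilon>0$ is fixed and $0<\lambda=o(1/n)$, then, uniformly for $k\ge\epsilon n$,*
$$\sum_jA_j\lambda^j\le(1+\lambda)^R+o(1).$$

*Proof.* Add $j<k$ edges to a copy of $K_{k+1}$. The vertices outside the clique have degree less than $k$. So the degeneracy is still $k$, and the clique can be recovered from the graph. This proves the first claim.

Graphs whose $k$-core has $k+1$ vertices contribute at most $(1+\lambda)^R$ to the sum. Suppose the $k$-core has $m=k+1+i$ vertices, where $i\ge1$. There are at most $n^i\binom n{k+1}$ choices for these vertices. They span at least $\lceil km/2\rceil\ge U_n(k)+ki/2$ edges. The number of ways to choose $\lceil km/2\rceil$ edges on them is
$$\binom{\binom m2}{\lfloor im/2\rfloor}\le(en/i)^{im/2}\le\big((en)^{k+1}e^n\big)^{i/2}.$$
Summing over all other edges gives a factor of at most $e^{\lambda N}$. The terms with $i\ge1$ therefore contribute at most
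$$e^{\lambda N}\sum_{i\ge1}\big(n^3e^{n+1}(en\lambda)^k\big)^{i/2}.$$
This tends to zero, because $\lambda N=o(n)$, $en\lambda\to0$ and $k\ge\epsilon n$. ∎

### 3.2 The lower boundary

Let $\mathcal M_j$ be the set of graphs in $\mathcal G_n$ with degeneracy at most $k$ and $L_n(k)-j$ edges, and let $M_j=|\mathcal M_j|$. We find the ratios $M_j/M_0$ without estimating $M_0$.

**Proposition 3.2.** *We always have $M_j\le M_0N^j/j!$. If $k\le n-3$ and $k/\log n\to\infty$, then for each fixed $j$,*
$$\frac{M_j}{M_0}\sim\frac{(k^2/2)^j}{(j+1)!}.$$

*Proof.* Order the vertices of $G\in\mathcal M_j$ as in Definition 2.1. The vertex in position $m$ has room for $\min(k,m-1)$ earlier neighbors, and these numbers sum to $L_n(k)$. So there are at least $j$ ways to add an edge and obtain a member of $\mathcal M_{j-1}$. Hence $jM_j\le NM_{j-1}$, which gives the first claim.

A *peeling* of $G$ is a sequence $\pi=(v_n,\dots,v_{k+3})$ of distinct vertices in which each $v_m$ has at most $k$ neighbors in
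$$T_m=[n]\setminus\{v_n,\dots,v_{m+1}\}.$$
Its *final set* is $S=T_{k+2}$. If $D(G)\le k$, peelings exist and no final set is a clique. Conversely, a peeling whose final set is not a clique shows that $D(G)\le k$. Call $(G,\pi)$ *tight* if each $v_m$ has exactly $k$ neighbors in $T_m$. Since
$$L_n(k)=k(n-k-2)+\binom{k+2}2-1,\tag{3.1}$$
the final set of a tight pair with $G\in\mathcal M_j$ contains exactly $j+1$ non-edges.

*Upper bound.* Let $f(G)$ be the number of peelings of $G$, and give each pair $(G,\pi)$ mass $1/f(G)$. The pairs with $G\in\mathcal M_j$ have total mass $M_j$. Adding an edge cannot create a peeling. Thus, if $\pi$ is a peeling of $G+e$, the mass of $(G+e,\pi)$ is at least that of $(G,\pi)$.

Let $j\ge1$. From a tight pair we obtain $j+1$ pairs over $\mathcal M_{j-1}$ by filling a non-edge of $S$. Each pair over $\mathcal M_{j-1}$ arises at most $\binom{k+2}2$ times. So the tight pairs have mass at most $\binom{k+2}2M_{j-1}/(j+1)$.

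If $v_m$ has fewer than $k$ neighbors in $T_m$, it can be joined to another vertex of $T_m$ in at least $m-k$ ways. This preserves the peeling and the graph on $S$. For fixed $m$, each resulting pair arises at most $k$ times. Summing $k/(m-k)$ over $m$ gives
$$M_j\le\Big(\frac1{j+1}\binom{k+2}2+k\log n\Big)M_{j-1}.$$
Iterating proves the upper bound.

*Lower bound.* Define the *canonical* peeling by always removing the vertex of smallest label among those of current degree at most $k$. Let $G\in\mathcal M_0$. By (3.1), its canonical peeling is tight. So $S$ has one non-edge, and $v_{k+3}$ has two non-neighbors in $S$. At least $k-2$ vertices of $S$ are therefore adjacent to all $k+2$ other vertices of $T_{k+3}$.

Delete a matching $Y$ of $j$ edges among these vertices. There are at least $(1-o(1))(k^2/2)^j/j!$ choices for $Y$. Its endpoints still have degree at least $k+1$ in every $T_m$ with $m\ge k+3$, and no other degree changes. So $G-Y\in\mathcal M_j$ has the same canonical peeling as $G$.

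It follows that $G-Y$ determines $S$. The pair $(G,Y)$ is then determined by specifying which of the $j+1$ non-edges of $S$ is not in $Y$. Thus $(G,Y)\mapsto G-Y$ is at most $(j+1)$-to-one, which proves the lower bound. ∎

### 3.3 Near the empty graph

The graphs of degeneracy at most one are the forests. Formula (3.2) is due to Rényi [15] when $\lambda=1$. Forests with $\lambda$ of order $1/n$ are studied in [3]; see also [13]. We include a proof covering the range we need.

**Proposition 3.3.** *If $n\lambda\to\infty$, then*
$$\sum_{D(G)\le1}\lambda^{E(G)}\sim n^{n-2}\lambda^{n-1}e^{1/(2\lambda)}.\tag{3.2}$$
*For all $\lambda>0$ and $k\ge1$,*
$$\sum_{D(G)=k}\lambda^{E(G)}\le\max\Big\{e,\frac{en\lambda}{2k}\Big\}^{kn}.\tag{3.3}$$

*Proof.* Put $v=1/\lambda=o(n)$, and let $T=ze^T$ be the exponential generating function of rooted trees. The sum in (3.2) is $\lambda^nn![z^n]e^{v(T-T^2/2)}$. By Lagrange inversion, it equals
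$$\lambda^{n-1}(n-1)!\,[u^{n-1}]\,(1-u)e^{nu}e^{vu-vu^2/2}.$$
With $\xi=\sqrt v\,Z$, we have $e^{vu-vu^2/2}=e^{v/2}\,\mathbb E e^{i\xi(u-1)}$. Extracting the coefficient gives
$$n^{n-2}\lambda^{n-1}e^{v/2}\;\mathbb E\big[(1+i\xi)(1+i\xi/n)^{n-2}e^{-i\xi}\big].$$
Write $(1+i\xi/n)^{n-2}e^{-i\xi}=me^{i\varphi}$, with
$$1\le m\le e^{\xi^2/(2n)},\qquad|\varphi|\le2|\xi|/n+|\xi|^3/n^2.$$
The real part of the integrand is $m(\cos\varphi-\xi\sin\varphi)$. It tends to $1$ for each value of $Z$, and is eventually bounded in absolute value by $e^{Z^2/4}(1+Z^2)^2$. Dominated convergence proves (3.2).

Since $E(G)\le kn$, the sum in (3.3) is at most $u^{-kn}e^{u\lambda n^2/2}$ for each $u\in(0,1]$. Take $u=\min\{1,2k/(n\lambda)\}$. ∎

### 3.4 Near the complete graph

Here we count complements. Let $B_\ell$ be the sum of $\nu^{E(G)}$ over the graphs in $\mathcal G_n$ of maximum degree at most $\ell$. For $\nu=1$, the first formula below is the classical estimate for the number of involutions [6].

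**Proposition 3.4.** *Suppose $n^{-1+c}\le\nu\le n^{1-c}$ for a fixed $c>0$. Put $\omega=\sqrt{n\nu}$, $\bar\omega=\omega/\sqrt e$ and $\vartheta=\operatorname{arcsinh}(1/(2\omega))$. Then*
$$B_1\sim\frac{\bar\omega^n}{\sqrt2}\exp\Big\{n\vartheta+\frac n2(1-e^{-2\vartheta})\Big\},\qquad B_2=o(B_1^2).$$
*For large $n$, we also have $B_\ell\le(0.97\,\bar\omega)^{\ell n}$ for all $\ell\ge3$.*

*Proof.* Both $\omega$ and $n/\omega$ are at least $n^{c/2}$. Counting matchings gives $B_1=\mathbb E(1+\sqrt\nu Z)^n$.

On $z>-\nu^{-1/2}$, consider $n\log(1+\sqrt\nu z)-z^2/2$. Its maximum is at $z_0=\sqrt n\,e^{-\vartheta}$ and equals $n\log\omega+n\vartheta-ne^{-2\vartheta}/2$. Its second derivative is at most $-1$ everywhere, and tends to $-2$ uniformly at bounded distance from $z_0$. By dominated convergence, this range of $z$ contributes the stated expression, which is
$$\bar\omega^n\exp\{(1+o(1))\,n/\omega\}.\tag{3.4}$$
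The remaining range contributes at most $\mathbb E|\sqrt\nu Z|^n=O(\bar\omega^n)$ in absolute value, which is negligible.

By the configuration model [4], at most $(2m-1)!!/\prod_vd_v!$ graphs have given degrees $(d_v)$ with sum $2m$. Stirling's formula gives $(2m-1)!!\le\sqrt2\,(2m/e)^m$. So, with $x=\sqrt{2m/n}$, the graphs with $m$ edges contribute at most
$$\sqrt2\,\Big(e^{-x^2/2}\sum_{i\le\ell}\frac{(\omega x)^i}{i!}\Big)^n$$
to $B_\ell$. Using $x^ie^{-x^2/2}\le(i/e)^{i/2}$ and summing over $m$, we obtain
$$B_\ell\le n^2\Big(\sum_{i\le\ell}\chi_i\bar\omega^i\Big)^n,\qquad\chi_i=\frac{i^{i/2}}{i!}.$$
Here $\chi_0=\chi_1=\chi_2=1$. Hence $B_2\le\bar\omega^{2n}\exp\{(\sqrt e+o(1))n/\omega\}$, which is $o(B_1^2)$ by (3.4), since $\sqrt e<2$.

Finally, $\chi_3<0.96^3$, and $\chi_{i+1}/\chi_i\le\sqrt{e/(i+1)}<0.96$ for $i\ge3$. So the inner sum is at most $(1+O(1/\omega))(0.96\,\bar\omega)^\ell$, uniformly in $\ell\ge3$. This proves the last claim. ∎

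## 4 Asymptotics of the ED model at non-extremal parameters

We now let $\theta/N$ converge to a point $(a,b)$. Write $\Lambda(z)=\log(1+e^z)$, $\sigma=\Lambda'$ and $p=\sigma(a)$. The phase boundaries are determined by the function
$$g_a(z)=\frac{\Lambda(a+z)-\Lambda(a)}{z^2},\qquad z>0,$$
which tends to $\infty$ at $0$ and to $0$ at $\infty$.

**Lemma 4.1.** *There is a constant $a_*<-2$ with the following properties. If $a\ge a_*$, then $g_a$ is strictly decreasing. If $a<a_*$, then $g_a$ decreases, increases to a local maximum at a point $b_+(a)$, and decreases again. In that case, exactly one point $b_-(a)<b_+(a)$ satisfies $g_a(b_-)=g_a(b_+)$.*

*Proof.* Put
$$h(z)=z^3g_a'(z)=z\sigma(a+z)-2\Lambda(a+z)+2\Lambda(a).$$
Then $h(0)=0$, $h'(0)=-p$, $h'(\infty)=-1$ and $h''(z)=z\sigma''(a+z)$. If $a\ge0$, then $h'$ decreases. If $a<0$, it increases to $h'(-a)=-a/4-1/2$ and then decreases. Thus $h<0$ on $(0,\infty)$ when $a\ge-2$.

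When $a<-2$, the function $h$ decreases, increases on an interval containing $-a$, and then decreases to $-\infty$. The height of its local maximum is
$$m(a)=\max_{w\ge0}\{(w-a)\sigma(w)-2\Lambda(w)+2\Lambda(a)\}.$$
For $a\le-2$, the expression in braces has $a$-derivative $2\sigma(a)-\sigma(w)\in(-1,-1/4)$. So $m$ decreases continuously and strictly from $+\infty$ to $m(-2)<0$. Let $a_*$ be its zero. For $a\ge a_*$, $h$ is negative on $(0,\infty)$ except at one point at most. For $a<a_*$, its signs are $-,+,-$. ∎

Numerically, $a_*\approx-2.32$. We write $\delta_\square$ for the cut distance between graphons, and identify a graph with its step graphon [12].

**Theorem 4.2.** *Associate with $(a,b)$ a graphon $W$ and a point $(x,y)$ as follows.*

- **Homogeneous phase:** *$b\ge0$, and either $a\ge a_*$ or $b\notin[b_-(a),b_+(a))$. Here $W\equiv\sigma(a+b)$ and $x=y=\sigma(a+b)$.*

- **Planted phase:** *$a<a_*$ and $b_-(a)<b<b_+(a)$. Put $s=b/b_+(a)$ and $q=\sigma(a+b_+(a))$. Here $W=q$ on $[0,s]^2$ and $W=p$ elsewhere, with*
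$$x=s^2q+(1-s^2)p,\qquad y=sq.$$

- **Graded phase:** *$b<0$. Let $y$ be the unique solution in $(0,p)$ of*
$$(1-y)\Big(a+\log\frac{1-y}y\Big)+\frac yp-1=-\frac b2.\tag{4.1}$$
*Here $W(u,v)=\min\{p,\ y/\max(u,v)\}$ and $x=2y-y^2/p$.*

*On the curve $b=b_-(a)$, allow both the homogeneous and the planted choice.*

*Suppose $\theta_n/N\to(a,b)$. Then*
$$\frac{\psi_n(\theta_n)}N\to F(a,b):=-\iint\log(1-W).$$
*For each $\eta>0$ there is $c>0$ such that, for large $n$, with $P_{n,\theta_n}$-probability at least $1-e^{-cn^2}$,*
$$\delta_\square(G,W)+|t(G)-(x,y)|<\eta$$
*for an allowed choice. Every allowed point $(x,y)$ lies in the interior of $\mathcal P$.*

The proof bounds the weight of each graph by its weight in one of a small family of models with independent edges. Covering arguments of this kind are familiar in large deviation theory; see, for example, [7].

For a real array $z=(z_{ij})_{i<j}$, let $\mathbb G(z)$ be the random graph with independent edges of probabilities $\sigma(z_{ij})$. Put $\Psi(z)=\sum_{i<j}\Lambda(z_{ij})$ and $\langle z,G\rangle=\sum_{ij\in G}z_{ij}$. For every $\mathcal A\subset\mathcal G_n$,
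$$\sum_{G\in\mathcal A}e^{\langle z,G\rangle}=e^{\Psi(z)}\,\mathbb P(\mathbb G(z)\in\mathcal A).\tag{4.2}$$
Viewing arrays as symmetric matrices with zero diagonal, let
$$\|A\|_\square=n^{-2}\max_{S,T\subset[n]}\Big|\sum_{i\in S,\,j\in T}A_{ij}\Big|.$$

**Lemma 4.3.** *Let $\mathcal Z$ be a set of at most $n^n$ arrays, and let $\Psi^*=\max_{\mathcal Z}\Psi$. Suppose that*
$$H(G)\le\max_{z\in\mathcal Z}\langle z,G\rangle\ \text{ for all }G,\qquad\log\sum_Ge^{H(G)}\ge\Psi^*-o(n^2).$$
*Then $\log\sum_Ge^{H(G)}=\Psi^*+o(n^2)$. Moreover, draw $G$ with probability proportional to $e^{H(G)}$. For each $\epsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn^2}$, some $z\in\mathcal Z$ satisfies*
$$\Psi(z)\ge\Psi^*-\epsilon n^2,\qquad\|G-\sigma(z)\|_\square\le\epsilon,\qquad|H(G)-\langle z,\sigma(z)\rangle|\le\epsilon n^2(1+\|z\|_\infty).\tag{4.3}$$

*Proof.* The first assertion follows from (4.2), since $|\mathcal Z|=e^{o(n^2)}$. Assign each $G$ to a $z\in\mathcal Z$ with $H(G)\le\langle z,G\rangle$. Among the graphs assigned to a given $z$, discard those for which

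1. $\Psi(z)<\Psi^*-\epsilon n^2$, or
2. $H(G)<\langle z,G\rangle-\epsilon n^2$, or
3. $\|G-\sigma(z)\|_\square>\epsilon$, or
4. $|\langle z,G-\sigma(z)\rangle|>\epsilon n^2\|z\|_\infty$.

By (4.2), each class has weight at most $e^{\Psi^*-c'n^2}$, with $c'>0$ depending only on $\epsilon$. For the last two classes we use Hoeffding's inequality, with a union bound over the $4^n$ pairs $S,T$ in the third. Now sum over $z$. Every remaining graph satisfies (4.3). ∎

*Proof of Theorem 4.2.* Replacing $\theta_n$ by $N(a,b)$ changes all weights and probabilities by a factor $e^{o(n^2)}$. So we may work with (2.1).

*The case $b=0$.* The model is $G(n,p)$, and Hoeffding's inequality gives concentration in cut distance. By [14, Lemma 8], the degeneracies of two graphons differ by at most twice the square root of their cut distance. Hence $|D(G)/n-p|\le2\sqrt{\delta_\square(G,p)}$, and the claims follow.

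*The case $b>0$.* For a non-empty set $S$ of size $sn$, let $z^S$ equal $a+b/s$ on pairs inside $S$ and $a$ on all other pairs. If $S$ is the vertex set of the top core, then $D(G)\le2E(G[S])/|S|$. This gives $H(G)\le\langle z^S,G\rangle$. Uniformly in $S$,
$$\Psi(z^S)=N\big(\Lambda(a)+\phi(s)\big)+O(n),\qquad\phi(s)=b^2g_a(b/s).$$
With $\phi(0)=0$, the function $\phi$ is continuous on $[0,1]$. Maximizing it amounts to maximizing $g_a$ on $[b,\infty)$. By Lemma 4.1, the maximizer is $s=1$ in the homogeneous phase and $s=b/b_+$ in the planted phase. On the curve $b=b_-$, these are the two maximizers.

Fix a maximizer $s$ and a set $S$ of size $\lceil sn\rceil$. With probability tending to one, all degrees in $\mathbb G(z^S)[S]$ are within $n^{2/3}$ of their common mean. On that event, $D(G)\ge2E(G[S])/|S|-2n^{2/3}$, so $H(G)\ge\langle z^S,G\rangle-o(n^2)$. By (4.2), Lemma 4.3 applies. It gives the limit $\Lambda(a)+\max\phi$, which is the stated value of $F$.

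Take $\epsilon$ small in (4.3). The first inequality forces $|S|/n$ to be close to a maximizer $s$. In particular, $\|z^S\|_\infty$ is bounded. The second shows that $G$ is close to the corresponding $W$, so $E(G)/N$ is close to $x$. The third shows that $H(G)/N$ is close to
$$ax+(b/s)\,s^2\sigma(a+b/s)=ax+by.$$
Since $b\ne0$, it follows that $D(G)/(n-1)$ is close to $y$.

Clearly $0<y<1$ and $x>y^2$. Convexity gives $\Lambda(a+b)\ge\Lambda(z)+\sigma(z)(a+b-z)$. Integrating this with $z=\sigma^{-1}(W)$ yields $\Lambda(a+b)\ge F+b(x-y)$. But $F\ge\Lambda(a)+\phi(1)=\Lambda(a+b)$. Hence $x\le y<2y-y^2$, and $(x,y)$ is interior.

*The case $b<0$.* For $y\in(0,p]$, define a continuous function on $[0,1]$ by
$$\zeta(u)=\sigma^{-1}(\min\{p,y/u\})\le a.$$
The integral $\int_0^1(a-\zeta)$ equals the left side of (4.1). It decreases strictly and continuously from $\infty$ to $0$ as $y$ goes from $0$ to $p$. So (4.1) has a unique solution, which we now fix.

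Let $\zeta_j$ be the average of $\zeta$ over $[(j-1)/n,j/n]$. Then $a-\zeta_j\ge0$ and $\sum_j(a-\zeta_j)=-bn/2$. For an ordering $\pi$ of $[n]$, let $z^\pi$ take the value $\zeta_j$ on the pair in positions $i<j$. If the $j$th vertex has $\delta_j$ earlier neighbors, then
$$\langle z^\pi,G\rangle=aE(G)-\sum_j(a-\zeta_j)\delta_j.\tag{4.4}$$
Some ordering has all $\delta_j\le D(G)$, and for it $H(G)\le\langle z^\pi,G\rangle$. The value $\Psi(z^\pi)$ does not depend on $\pi$, and
$$\frac{\Psi(z^\pi)}N\to2\int_0^1u\,\Lambda(\zeta(u))\,du=-\iint\log(1-W).$$

In $\mathbb G(z^\pi)$, with probability tending to one, $\delta_j=\min\{pj,yn\}+o(n)$ uniformly in $j$. Then $D(G)\le yn+o(n)$. Also, $a-\zeta_j$ vanishes unless $pj>yn$, so (4.4) equals $aE(G)+byn^2/2+o(n^2)$. Thus $H(G)\ge\langle z^\pi,G\rangle-o(n^2)$, and Lemma 4.3 applies.

As before, (4.3) shows that $G$ is close to $W$, whose edge density is $x=2y-y^2/p$. Taking expectations in (4.4) gives $\langle z^\pi,\sigma(z^\pi)\rangle/N\to ax+by$, so $D(G)/(n-1)$ is close to $y$. Finally, $y^2<y<x<2y-y^2$, so $(x,y)$ is interior. ∎

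## 5 Sharp extremal properties of the ED model

We return to the distributions $P_{n,\beta+rd}$, and now let $r$ depend on $n$ in an arbitrary way. Multiplying $d$ by a positive constant only rescales $r$, so the following cases cover every direction.

**Theorem 5.1.** *Fix $\beta\in\mathbb R^2$ and $d\ne0$. Let $r_n\ge0$ be any sequence, put $\rho=r_n/N$, and draw $G$ from $P_{n,\beta+r_nd}$. Then*
$$t(G)\to\alpha(d)\ \text{in probability}\quad\Longleftrightarrow\quad\rho\to\infty.$$
*Moreover, the following hold.*

- *$d\in\operatorname{int}(C_\emptyset)$. Put $\kappa=-(d_1+d_2/2)$. There is a sequence $\rho_n^*=(\log n+o(1))/\kappa$, depending only on $d$, such that*
$$\mathbb P(G\text{ is empty})=\frac1{1+e^{-\kappa n(\rho-\rho_n^*)}}+o(1).$$

- *$d\in\operatorname{int}(C_{\rm complete})$. Put $\kappa=(d_1+d_2)/2$. There is a sequence $\rho_n^*=(\log n-1+o(1))/(2\kappa)$, depending only on $d$, such that*
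$$\mathbb P(G\text{ is complete})=\frac1{1+e^{-\kappa n(\rho-\rho_n^*)}}+o(1).$$

- *$d=(1,-2(1-\gamma))\in\operatorname{int}(C_L)$. With $\mu=\frac12\gamma^2n^2e^{-\rho}$,*
$$\mathbb P\big(E(G)=L_n(D(G))\big)=\frac\mu{e^\mu-1}+o(1).$$
*If $\mu\to\mu_0\in(0,\infty)$, then $L_n(D(G))-E(G)+1$ converges in law to a Poisson$(\mu_0)$ variable conditioned to be positive.*

- *$d=(-1,2\gamma)\in\operatorname{int}(C_U)$. With $\mu=\frac12(1-\gamma^2)n^2e^{-\rho}$,*
$$\mathbb P\big(E(G)=U_n(D(G))\big)=e^{-\mu}+o(1).$$
*If $\mu\to\mu_0\in(0,\infty)$, then $E(G)-U_n(D(G))$ converges in law to Poisson$(\mu_0)$.*

- *The four remaining rays.*
  - *For $d=(-1,0)$ the empty graph, and for $d=(1,0)$ the complete graph, has probability $\exp(-Ne^{-\rho})+o(1)$.*
  - *For $d=(1,-2)$, the empty graph has probability $(1+n^{n-2}e^{-\rho})^{-1}+o(1)$.*
  - *For $d=(-1,2)$, the complete graph has probability tending to one if and only if $\rho-\log n\to\infty$.*

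*Remarks.* The centers $\rho_n^*$ are the solutions of $X_n(\rho)=1$ in the intervals $I_n$ defined below, with $X_n$ given by (5.1) or (5.2). Since $r_n$ is arbitrary, the theorem contains [11, Theorem 5.1]. In the third and fourth cases, $\alpha(d)$ is at positive distance from the opposite boundary arc. The displayed probability is therefore also, up to $o(1)$, the probability that the MLE does not exist.

*Proof.* **Convergence of the statistic.** Fix $\eta>0$. Since $\alpha(d)$ is the unique maximizer, there is $\delta>0$ such that $\langle d,t\rangle\le\langle d,\alpha(d)\rangle-2\delta$ for all $t\in\mathcal P$ with $|t-\alpha(d)|\ge\eta$. For large $n$, some graph has $\langle d,t(G)\rangle\ge\langle d,\alpha(d)\rangle-\delta$. Hence
$$\mathbb P(|t(G)-\alpha(d)|\ge\eta)\le2^Ne^{\|\beta\|_1-\delta\rho N},$$
which tends to zero if $\rho\to\infty$.

If instead $\rho$ has a finite limit along a subsequence, Theorem 4.2 keeps $t(G)$ a fixed distance from $\partial\mathcal P$, with probability tending to one along it. This proves the equivalence. Along such a subsequence, all the extremal events in the theorem have probability tending to zero, and so do the claimed expressions.

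By passing to subsequences, we may thus assume $\rho\to\infty$. Under $P_{n,r_nd}$, the bounded factor $e^{\langle\beta,t(G)\rangle}$ then converges in probability to a positive constant. So $P_{n,\beta+r_nd}$ and $P_{n,r_nd}$ are at total variation distance $o(1)$. From now on we take $\beta=0$, that is, $(a,b)=\rho d$ in (2.1).

We will also use monotonicity. If $G_0$ maximizes $\langle d,t(\cdot)\rangle$, its probability is non-decreasing in $\rho$, because
$$\mathbb P(G_0)^{-1}=\sum_Ge^{\rho N\langle d,\,t(G)-t(G_0)\rangle}.$$

**The cone $C_\emptyset$.** Put $\lambda=e^a$ and $\tau=n\lambda e^{b/2}=ne^{-\kappa\rho}$. Let $I_n$ be the interval of $\rho$ on which $0.99\le\tau\le1.01$. On $I_n$ we have $b\to-\infty$ and $n\lambda\to\infty$ uniformly.

The empty graph has weight $1$. By (3.3), the graphs with $D(G)\ge2$ have total weight at most
$$\sum_{k\ge2}\max\{e^{1+b/2},\,e\tau/4\}^{kn}=o(1).$$
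By (3.2), the non-empty forests have weight $(1+o(1))X_n+o(1)$, where
$$X_n(\rho)=n^{n-2}\exp\Big\{(n-1)a+\frac{bn}2+\frac{e^{-a}}2\Big\}.\tag{5.1}$$
So the empty graph has probability $(1+X_n)^{-1}+o(1)$.

Uniformly on $I_n$, we have $a=O(\log n)$ and $e^{-a}=o(n)$. Therefore
$$\log X_n=n\log\tau+o(n),\qquad\frac d{d\rho}\log X_n=-(\kappa+o(1))n.$$
Thus $X_n=1$ at a unique point $\rho_n^*\in I_n$, and $\tau\to1$ at that point. Also $\log X_n=-(1+o(1))\kappa n(\rho-\rho_n^*)$, which proves the formula on $I_n$. At the two ends of $I_n$ the probability tends to $0$ and to $1$. Monotonicity extends the formula to all $\rho$.

**The cone $C_{\rm complete}$.** Put $\nu=e^{-a}$ and $\tau=n\nu e^{-b-1}=ne^{-1-2\kappa\rho}$. Again define $I_n$ by $0.99\le\tau\le1.01$. On $I_n$, both $b$ and $2a+b$ are at least a positive constant times $\log n$. Since
$$n\nu=\tau e^{1+b},\qquad n/\nu=\tau e^{1+2a+b},$$
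Proposition 3.4 applies. Moreover, $(1+\nu)e^{-b/2}\to0$ and $\bar\omega e^{-b/2}=\sqrt\tau$.

The reciprocal of the probability of $K_n$ is
$$\Sigma=\sum_G\nu^{N-E(G)}e^{-bn(n-1-D(G))/2}.$$
Suppose the top core of $G$ omits $i$ vertices, and put $\ell=n-1-i-D(G)\ge0$. Within the core, the complement of $G$ has maximum degree at most $\ell$. Summing freely over the at most $in$ pairs that meet an omitted vertex gives
$$\Sigma\le\sum_{i\ge0}\big(n(1+\nu)^ne^{-bn/2}\big)^i\ \sum_{\ell\ge0}B_\ell\,e^{-bn\ell/2}.$$
Put $X=B_1e^{-bn/2}$. The first sum is $1+o(1)$. By Proposition 3.4 and $0.97\sqrt{1.01}<1$, the second is $1+X+o(X^2)+o(1)$.

Conversely, the complement of a non-empty matching has degeneracy $n-2$, so $\Sigma\ge1+X-o(1)$. Considering separately subsequences on which $X$ is bounded or diverges, we obtain $\Sigma^{-1}=(1+X)^{-1}+o(1)$. By Proposition 3.4, $X\sim X_n$, where
$$X_n(\rho)=\frac{\tau^{n/2}}{\sqrt2}\exp\Big\{n\vartheta+\frac n2(1-e^{-2\vartheta})\Big\}.\tag{5.2}$$
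Both $\vartheta$ and $d\vartheta/d\rho$ tend to zero uniformly on $I_n$. Hence $\log X_n=\frac n2\log\tau+o(n)$, with derivative $-(\kappa+o(1))n$. The argument ends as in the previous case.

**The cone $C_L$.** We know that $D(G)/n\to\gamma$ in probability. So it suffices to prove the claims conditionally on $D(G)=k$, for an arbitrary sequence $k\sim\gamma n$.

The conditional probability that $L_n(k)-E(G)=j$ is proportional to $M_j'e^{-\rho j}/M_0$, where $M_j'\le M_j$ counts the graphs in $\mathcal M_j$ of degeneracy exactly $k$. Since $L_n(k)-L_n(k-1)=n-k$, we have $M_j'=M_j$ for $j<n-k$.

Suppose $\mu\to\mu_0<\infty$. By Proposition 3.2, these terms converge to $\mu_0^j/(j+1)!$ and are dominated by $C^j/j!$ for a constant $C$. Their sum therefore tends to $(e^{\mu_0}-1)/\mu_0$, read as $1$ when $\mu_0=0$. This gives both claims. If $\mu\to\infty$, the term $j=1$ diverges, so the probability of $j=0$ tends to zero. Passing to subsequences completes this case.

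**The cone $C_U$.** Condition on $D(G)=k\sim\gamma n$ and put $\lambda=e^{-\rho}$, so that $R\lambda\sim\mu$. The probability that $E(G)-U_n(k)=j$ is proportional to $A_j\lambda^j$. If $\mu\to\mu_0<\infty$, then $\lambda=O(n^{-2})$, and Proposition 3.1 gives
$$\liminf A_j\lambda^j\ge\frac{\mu_0^j}{j!},\qquad\limsup\sum_jA_j\lambda^j\le e^{\mu_0}.$$
Together these force the sum and each term to converge to the stated bounds, which gives the Poisson limit. If $\mu\to\infty$, then $A_1\lambda\ge R\lambda\to\infty$, and the probability of $j=0$ tends to zero.

**The remaining rays.** For $d=(\pm1,0)$ the edges are independent. The probability in question is $(1+e^{-\rho})^{-N}=\exp(-Ne^{-\rho})+o(1)$.

For $d=(1,-2)$, the weight of $G$ is $e^{-\rho(nD(G)-E(G))}$. By monotonicity, it suffices to treat $\rho=(n-2)\log n+O(1)$. The spanning trees have total weight $n^{n-2}e^{-\rho}$. Every other graph of degeneracy $k\ge1$ has $nk-E(G)\ge3k/2$. By (3.3) with $\lambda=1$, these graphs have total weight at most
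$$\sum_{k\ge1}\big((en)^ne^{-3\rho/2}\big)^k=o(1).$$
This proves the formula.

For $d=(-1,2)$, put $\lambda=e^{-\rho}$. Relative to $K_n$, the graphs of degeneracy $k=n-1-i\geq 1$ have total weight
$$\binom ni\lambda^{i(i+1)/2}\sum_jA_j\lambda^j.$$
For $i=1$ this is at least $n\lambda$, so $n\lambda\to0$ is necessary. Suppose it holds. Since $R\le in$, Proposition 3.1 bounds the total over $1\le i\le n/2$ by $2\sum_{i\ge1}(n\lambda e^{n\lambda})^i=o(1)$. The event $i>n/2$ has probability $o(1)$, because $t(G)\to(1,1)$. ∎

Theorem 5.1 shows that the model becomes extremal in two stages. The normalized statistic approaches $\alpha(d)$ on the scale $r\asymp n^2$. For $d$ interior to a cone, the graph becomes exactly extremal only on the scale $r\asymp n^2\log n$.

In $C_L$ and $C_U$, the second transition has a window of order $n^2$, in which a bounded number of edges separates the graph from the boundary. In the other two cones, the window has order only $n$. There the last competitors are forests and complements of matchings, respectively. The direction $(1,-2)$ is exceptional, since it needs $r$ of order $n^3\log n$ to reach the empty graph.

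## 6 Discussion

These results locate the statistical degeneracy identified in [11]. When $\theta=O(n^2)$, Theorem 4.2 shows that the MLE exists with probability $1-e^{-\Omega(n^2)}$, whatever the signs of the parameters. Along a ray interior to $C_L$ or $C_U$, it continues to exist with probability tending to one exactly as long as $2\log n-|\theta_1|/N\to\infty$.

The phase diagram also shows what the degeneracy parameter does. In the homogeneous phase, the graph limit depends only on $a+b$. In the planted phase, the model produces a dense community whose size is proportional to $b$ and whose internal density depends only on $a$. The transition at $b_-(a)$ is of first order: since $F=\Lambda(a)+b^2\max_{z\ge b}g_a(z)$ for $b>0$, the derivative $\partial F/\partial b$ jumps there by $-b^2g_a'(b)>0$. In the graded phase, both parameters can be estimated consistently from one graph, by substituting $t(G)$ for $(x,y)$ in $p=y^2/(2y-x)$ and in (4.1).

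We have not determined the relative probabilities of the two phases on the curve $b=b_-(a)$, or the fluctuations of $t(G)$ within each phase. The fluctuations would show whether $a$ and $b$ can be estimated separately in the homogeneous phase.
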